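# Tensor randomized Kaczmarz in the spectral norm: the sharp dependence on the number of frontal slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the t-product, a Kaczmarz method solves $p$ matrix systems, one per frequency, with a single random sequence of rows. Its standard guarantees use the Frobenius norm, which averages over frequencies. We ask how long it takes for every frequency to converge, that is, for the error to halve in the tensor spectral norm. We determine the worst case up to logarithmic factors that do not involve $p$. For well-conditioned tensors with $m$ row slices the answer is
$$m\cdot\min\{(\log p)^{4/7},\ (m\log p)^{2/7},\ m^{2/3}\},$$
whereas earlier results give $m\cdot\min\{\log p,\ m^2\}$. We also find the dependence on the conditioning, and extend the upper bound to the interlaced method for factorized operators.

## 1. Introduction

Castillo et al. [1] solve the t-product system $\mathcal U\mathcal V\mathcal X=\mathcal Y$ by interlacing tensor randomized Kaczmarz (TRK) steps on $\mathcal U\mathcal Z=\mathcal Y$ and $\mathcal V\mathcal X=\mathcal Z$. They bound the expected squared Frobenius error. A Fourier transform along the tubes splits each of these systems into $p$ matrix systems, and the Frobenius error can be small while some of them remain unsolved. This matters when $\mathcal X$ is itself an operator, such as a deblurring filter for later data, because its accuracy is then set by its worst frequency.

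If each frequency had its own random rows, the worst one would need about $m\log p$ iterations even for the identity operator. In TRK, however, all frequencies share one sequence. How does the time for the slowest frequency to converge then grow with $p$?

### 1.1. Notation and Definitions

For $\mathcal A\in\mathbb R^{m\times n\times p}$, let $\hat A_1,\dots,\hat A_p$ be the frontal slices of its discrete Fourier transform along the third mode. The t-product multiplies these slices separately [3]. The tensor spectral norm is
$$\|\mathcal A\|_2=\|\mathrm{bcirc}(\mathcal A)\|_2=\max_k\|\hat A_k\|_2 .$$

As in [1], we assume that each $\mathcal A_{i::}\mathcal A_{i::}^*$ is invertible. Put $\mathcal A_{i::}^\dagger=\mathcal A_{i::}^*(\mathcal A_{i::}\mathcal A_{i::}^*)^{-1}$ and $\mathcal P_i=\mathcal A_{i::}^\dagger\mathcal A_{i::}$. For a consistent system $\mathcal A\mathcal X=\mathcal B$ with least-norm solution $\mathcal X^\ddagger$, TRK starts from zero and iterates
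$$\mathcal X^{(t)}=\mathcal X^{(t-1)}-\mathcal A_{i_t::}^\dagger\big(\mathcal A_{i_t::}\mathcal X^{(t-1)}-\mathcal B_{i_t::}\big),$$
where the $i_t$ are independent and uniform on $[m]$.

**Definition 1.** Let $R(\mathcal A)$ be the reciprocal of the smallest positive eigenvalue of $\frac1m\sum_i\mathrm{bcirc}(\mathcal P_i)$.

For full column rank, $R(\mathcal A)=1/(1-\alpha_{\mathcal A})$ in the notation of [1].

**Fact 1.** In each Fourier slice, the error evolves by the matrix Kaczmarz recursion
$$x_t=x_{t-1}-c_ta_{i_t},\qquad c_t=\langle x_{t-1},a_{i_t}\rangle ,$$
where $a_1,\dots,a_m$ are the normalized, conjugated rows of that slice. Hence
$$\langle x_t,a_{i_t}\rangle=0,\qquad \|x_{t-1}\|^2-\|x_t\|^2=|c_t|^2. \tag{1}$$
Write $(Ax)_j=\langle x,a_j\rangle$. Then $R(\mathcal A)\le R$ means that, in every slice, $\|Ax\|^2\ge (m/R)\|x\|^2$ on the span of the $a_j$.

### 1.2. Related Work

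#### 1.2.1. Tensor and Factorized Methods

Strohmer and Vershynin [4] proved linear convergence of randomized Kaczmarz in mean square. Ma and Molitor [2] introduced TRK and its Fourier analysis. Interlacing is due to Ma, Needell and Ramdas [5] and was extended to tensors in [1]. The mean-square bound and a union bound over slices show that $O(R\log(mp))$ iterations halve the spectral error.

#### 1.2.2. Bounds for All Matrices at Once

Cyclic sweeps need order $m^2R$ steps in the worst case [6]; see [8, 9] for bounds depending on the matrix. Gaitonde and Mossel [7] bound any product of projections in terms of the first appearance of each index. For a random order, their result gives $O(m^2R\log m)$ steps for all matrices simultaneously, and hence for every $p$. This and the union bound are the best earlier answers to our question that we know.

#### 1.2.3. Techniques

Lemma 1 is an optimistic-rate bound in the sense of [10]. Its proof combines random projection [11] with perceptron-type covering [12]. Turning a vector through a fan of nearby projections is a classical device [8, 13]. Our analysis of a moving target resembles tracking bounds in online regression [14].

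### 1.3. Contributions

**Definition 2.** For $m\ge2$, $R\ge4m$ and $p\ge1$, put $\lambda=m/R$, $h=1+\log p$, $h_0=\min\{h,m\}$, and
$$T_*(m,R,p)=m\left[\frac1\lambda+\Big(\frac{h_0}{\lambda}\Big)^{1/2}+\min\left\{\frac{(hh_0)^{2/7}}{\lambda^{1/7}},\ \frac{m^{2/3}}{\lambda^{1/3}}\right\}\right].$$

**Theorem 1.** There is an absolute constant $C$ with the following properties.

1. Let $\mathcal A\in\mathbb R^{m\times n\times p}$ satisfy $R(\mathcal A)\le R$, let $0<\delta<1$, and let $T\ge (C\log(R/\delta))^C\,T_*$. With probability at least $1-\delta$,
$$\|(\mathcal I-\mathcal P_{i_T})\cdots(\mathcal I-\mathcal P_{i_1})\,\mathcal A^\dagger\mathcal A\|_2\le\tfrac12 .$$
In particular, $\|\mathcal X^{(T)}-\mathcal X^\ddagger\|_2\le\frac12\|\mathcal X^\ddagger\|_2$ for every consistent right-hand side.

2. Let $T\le T_*/(C\log R)^C$. There is a consistent real system with $m$ row slices, $p$ frontal slices, full column rank and $R(\mathcal A)\le R$ for which $\|\mathcal X^{(T)}-\mathcal X^\ddagger\|_2>\frac12\|\mathcal X^\ddagger\|_2$ with probability at least $2/3$.

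The method FacTBRK of [1], with blocks of size one, performs in each iteration one TRK step on $\mathcal U\mathcal Z=\mathcal Y$ and then one on $\mathcal V\mathcal X=\mathcal Z^{(t)}$.

**Corollary 1.** Suppose that $\mathcal U\mathcal Z=\mathcal Y$ has a unique solution $\mathcal Z^\ddagger$, and that $\mathcal V\mathcal X=\mathcal Z^\ddagger$ is consistent with least-norm solution $\mathcal X^\ddagger$. Let $T_0$ meet the bound in Theorem 1(1) for both factors, and put $\theta=\max_\nu\|\mathcal V_{\nu::}^\dagger\|_2$. With probability at least $1-2k\delta$, FacTBRK with uniformly sampled single slices satisfies
$$\|\mathcal X^{(kT_0)}-\mathcal X^\ddagger\|_2\le2^{-k}\big(1+2kT_0\theta\|\mathcal V\|_2\big)\|\mathcal X^\ddagger\|_2 .$$

**Remark 1.** For $R=4m$, the quantity $T_*/m$ has order $h^{4/7}$ when $h\le m$, order $(mh)^{2/7}$ when $m\le h\le m^{4/3}$, and order $m^{2/3}$ afterwards. For general $R$, the iteration count saturates at $R+m^{4/3}R^{1/3}$.

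**Remark 2.** The regimes separate only when $\log p$ exceeds a power of $\log R$. Tensors that are polynomially slower than the mean-square rate must have very long tubes, by the union bound above.

### 1.4. Organization of the Paper

Section 2 proves Theorem 1(1) and Corollary 1. Section 3 proves Theorem 1(2). Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Convergence Analysis

Errors never increase, so we may take $T$ to be the first power of two above the threshold in Theorem 1(1). Put $\Lambda=\log(mT/\delta)$, and write $a\lesssim b$ for $a\le C\Lambda^Cb$. The *list* is the set of normalized Fourier slices of $\mathcal A$. The letter $I$ ranges over the dyadic subintervals of $[T]$.

### 2.1. Fundamental Lemmas

For $\varphi:[m]\times[T]\to\mathbb C$ and $0<\tau\le\infty$, set $\psi_\tau(x)=\min\{|x|,\tau\}^2$ and
$$\mathrm{Samp}_\tau(\varphi)=\sum_t\psi_\tau(\varphi(i_t,t)),\qquad \mathrm{Mean}_\tau(\varphi)=\frac1m\sum_{j,t}\psi_\tau(\varphi(j,t)).$$
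The first lemma compares these sums for functions that may depend on the whole sequence $(i_t)$.

**Lemma 1.** With probability at least $1-\delta/2$, the following holds for all $\tau$, all rows with $\|a_j\|\le1$, all vectors with $\|v_I\|\le2$ and all scalars with $|g_I(j)|\le1$. Put
$$y_t=\sum_{I\ni t}v_I,\qquad \varphi(j,t)=\langle y_t,a_j\rangle+\sum_{I\ni t}g_I(j),$$
and let $Y\ge\max_t\|y_t\|$. Let $\Gamma=\nu Y^2$, where $\nu$ counts the nonzero rows. If the matrix is in the list, one may instead take $\Gamma=h\min\{\tau,Y\}^2$. With
$$B=1+\sum_I\|v_I\|^2+\sum_{I,j}\psi_\tau(g_I(j))+\Gamma,$$
we have
$$\mathrm{Mean}_\tau(\varphi)\le C\,\mathrm{Samp}_\tau(\varphi)+C\Lambda^4B,\qquad \mathrm{Samp}_\tau(\varphi)\le C\,\mathrm{Mean}_\tau(\varphi)+C\Lambda^4B .$$

*Proof.* Treating real and imaginary parts separately, we may assume that everything is real. We may also take $Y=\max_t\|y_t\|$. Then $Y$ and $|\varphi|$ are at most $C\Lambda$.

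Fix a power of two $\rho$ with $T^{-1/2}\le\rho\le\min\{\tau,C\Lambda\}$, and put $\eta=\rho/(8+8\log_2T)$. We encode $\varphi$ to uniform accuracy $\rho/2$ using $C\Lambda^3B/\rho^2$ bits, with a decoding rule independent of $(i_t)$.

*Offsets.* Discard the $g_I(j)$ of modulus at most $\eta$, and round the others to accuracy $\eta$. At most $\eta^{-2}\sum\psi_\tau(g_I(j))$ remain, and each takes $C\Lambda$ bits.

*Rows.* If $Y\le\rho/8$, discard $y_t$ and stop. Otherwise there are two cases.

- For the second choice of $\Gamma$, name the matrix in the list. This takes $Ch\le C\Gamma/\rho^2$ bits.
- For the first choice, use the Johnson–Lindenstrauss lemma [15]. For $k\ge2$ vectors and $0<\epsilon\le1/3$, it gives a linear map $\Pi$ into dimension $C\epsilon^{-2}\log k$ that changes each inner product $\langle u,v\rangle$ by at most $\epsilon\|u\|\|v\|$. Apply it to all $a_j,y_t,v_I$ with $\epsilon=\rho/(24Y)$. Round each nonzero $\Pi a_j$ to Euclidean accuracy $\epsilon$. This changes $\langle y_t,a_j\rangle$ by at most $\rho/8$, and takes $C\Lambda^2\nu Y^2/\rho^2$ bits, including the row indices.

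In either case the decoder now knows rows $\tilde a_j$ of norm at most $3$.

*Increments.* Let $v$ be $v_I$ or $\Pi v_I$, as appropriate, and start with $w=0$. While $|\langle v-w,\tilde a_j\rangle|>\eta$ for some $j$, add $\pm\eta\tilde a_j/9$ to $w$, with the sign of that inner product. Each addition lowers $\|v-w\|^2$ by at least $\eta^2/9$. There are thus at most $C\|v_I\|^2/\eta^2$ additions, and each is specified by $(I,j,\pm)$ in $C\Lambda$ bits.

Every $t$ lies in $1+\log_2T$ dyadic intervals, so the total error is below $\rho/2$. Thresholding the decoded function at $3\rho/2$ gives a set $E$ with
$$\{|\varphi|\ge2\rho\}\subset E\subset\{|\varphi|\ge\rho\}.$$

For a fixed set $E$, let $X=\#\{t:(i_t,t)\in E\}$ and $\mu=|E|/m$. Since $\mathbb E2^X\le e^\mu$ and $\mathbb E2^{-X}\le e^{-\mu/2}$, each of the events
$$X\ge2\mu+x,\qquad X\le\mu/2-x \tag{2}$$
has probability at most $2^{-x}$. For sets encoded in $k$ bits, take $x=2k+\log_2(8/\delta)$. By a union bound, none of these events occurs, except with probability $\delta/2$.

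Multiply the resulting inequalities by $\rho^2$ and sum over the $O(\Lambda)$ values of $\rho$. The claim follows from
$$\psi_\tau(x)\le \frac CT+C\sum_\rho\rho^2\mathbf 1_{|x|\ge2\rho},\qquad \sum_\rho\rho^2\mathbf 1_{|x|\ge\rho}\le C\psi_\tau(x),$$
which hold for all values $x$ of $\varphi$. ∎

For a Kaczmarz trajectory, write $r(j,t)=\langle x_t,a_j\rangle$ and $D_I=\sum_{t\in I}|c_t|^2$.

**Lemma 2.** For $s,u\in I$,
$$\|x_u-x_s\|^2\le D_I+2\sum_{t\in I}|c_t|\,|r(i_t,s)| .$$

*Proof.* The left side equals $\|x_u\|^2-\|x_s\|^2-2\,\mathrm{Re}\langle x_u-x_s,x_s\rangle$. Apply (1) to the first two terms, and expand $x_u-x_s$ into steps in the third. ∎

### 2.2. Tensor Randomized Kaczmarz (TRK)

Let $M$ be a power of two between $C_1\Lambda^4m$ and $2C_1\Lambda^4m$, where $C_1$ is a large constant. The dyadic intervals of length $M$ are the *epochs*. There are $N=T/M\ge1/\lambda$ of them.

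By (2), with probability at least $1-\delta/2$, no row is used more than $3M/m$ times in any epoch. We work on this event and on that of Lemma 1.

Suppose that, for some matrix $A$ in the list, a unit vector $x_0$ in the row space has $\|x_T\|>1/2$. We will deduce $T\lesssim T_*$. Note that $\sum_t|c_t|^2\le1$ and $\|Ax_t\|^2\ge\lambda/4$ for all $t\le T$.

For $I$ contained in an epoch, let $t_I\in I$ minimize $\|Ax_t\|$, and put
$$\mathrm{osc}(I)=\max_{t\in I}\|x_t-x_{t_I}\|^2.$$
For a union $\mathcal T$ of epochs, put
$$Q(\mathcal T)=\frac1m\sum_{t\in\mathcal T}\|Ax_t\|^2,\qquad V(\mathcal T)=\sum_{I\subset\mathcal T,\ |I|\le M}\mathrm{osc}(I).$$

**Lemma 3.** If every epoch $J\subset\mathcal T$ has $\mathrm{osc}(J)\le Y^2$, then
$$Q(\mathcal T)\lesssim1+h_0Y^2,\qquad V(\mathcal T)\lesssim1+\sqrt{h_0}\,Y .$$

*Proof.* Abbreviate these quantities to $Q$ and $V$. For each epoch $J\subset\mathcal T$, let $g_J(j)=r(j,t_J)$. For $I\subsetneq J$ with parent $I^+$, let $v_I=x_{t_I}-x_{t_{I^+}}$. All other $v_I$ and $g_I$ are zero. Then
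$$\sum_I\|v_I\|^2\le2V,\qquad \sum_{J,j}|g_J(j)|^2\le (m/M)Q .$$

Keep only the $v_I$ with $|I|\ge2^l$, where $2^l\le M$, and call the resulting function $\varphi_l$. On $\mathcal T$ it equals $r(j,t_I)$, where $I\ni t$ has length $2^l$. Lemma 1 applies to each $\varphi_l$ with $\tau=\infty$ and
$$B\le1+2V+(m/M)Q+h_0Y^2.$$

By (1), $\mathrm{Samp}_\infty(\varphi_0)=0$. Also $\mathrm{Mean}_\infty(\varphi_0)=Q$. For large $C_1$ the term $(m/M)Q$ can be absorbed, which gives $Q\lesssim1+V+h_0Y^2$.

The choice of $t_I$ gives $\mathrm{Mean}_\infty(\varphi_l)\le Q$. Hence $\mathrm{Samp}_\infty(\varphi_l)\lesssim1+V+h_0Y^2$ as well. Lemma 2 and Cauchy–Schwarz now yield
$$V\le\sum_l\Big(1+2\sqrt{\mathrm{Samp}_\infty(\varphi_l)}\Big)\lesssim\sqrt{1+V+h_0Y^2}.$$
Both claims follow. ∎

**Lemma 4.** We have
$$\lambda\lesssim \frac1N+\frac{h_0^2}{N^3}. \tag{3}$$
Moreover, there are a union $\mathcal T$ of at least $N/2$ epochs and a number $Y$ such that $\mathrm{osc}(J)\le Y^2$ for each of these epochs, $V(\mathcal T)\lesssim NY^2$, and
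$$\frac1N+\frac{h_0}{N^2}\le Y^2\lesssim\frac1N+\frac{h_0}{N^2}.$$

*Proof.* At least $3N/4$ epochs have $D_J\le4/N$. Sort them into $O(\Lambda)$ classes according to the dyadic range $[\varrho,2\varrho)$ containing $\|Ax_{t_J}\|$. Discard the classes with fewer than $N/(C\Lambda)$ members, losing at most $N/4$ epochs. Let $\mathcal T$ be the union of the remaining epochs.

Within a remaining class, Lemma 2 and the bound on row multiplicities give $\mathrm{osc}(J)\lesssim1/N+\varrho/\sqrt N$. Lemma 3, applied to this class, gives
$$N\varrho^2\lesssim1+h_0/N+h_0\varrho/\sqrt N .$$
Thus $\varrho^2\lesssim1/N+h_0^2/N^3$. This proves (3), and also $\mathrm{osc}(J)\lesssim1/N+h_0/N^2$, which allows us to choose $Y$.

Finally, $NY^2\ge1+h_0/N$ implies $1+\sqrt{h_0}\,Y\le2NY^2$. Lemma 3 then bounds $V(\mathcal T)$. ∎

Fix this $\mathcal T$ and $Y$. For a power of two $K\le N$, let $S$ range over the dyadic intervals made of $K$ epochs. Put $\pi_S=|S\cap\mathcal T|/|S|$, and let $z_S$ be the average of $x_t$ over $S\cap\mathcal T$, or zero if that set is empty. Define
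$$E(K)=\operatorname{avg}_S\|\pi_SAz_S\|^2,\qquad \Phi(K)=\operatorname{avg}_S\pi_S\|z_S\|^2 .$$
The next lemma shows that averaging over time reduces the residual.

**Lemma 5.** $E(K)\lesssim Y^2\big(1+h/(NK)\big)$.

*Proof.* For $\Sigma\subset[m]$, let $r_\Sigma$ equal $r$ on $\Sigma\times\mathcal T$ and zero elsewhere. We first show that
$$\mathrm{Mean}_\infty(r_\Sigma)\lesssim NY^2+|\Sigma|Y^2,\qquad \mathrm{Mean}_\tau(r_{[m]})\lesssim NY^2+h\tau^2. \tag{4}$$

In each epoch $J\subset\mathcal T$, choose $s_J$ to minimize $\sum_{j\in\Sigma}\psi_\tau(r(j,s_J))$. Put $g_J(j)=r_\Sigma(j,s_J)$ and $v_J=x_{t_J}-x_{s_J}$. Keep the other $v_I$ from Lemma 3, and replace the rows outside $\Sigma$ by zero. This represents $r_\Sigma$ with $\|y_t\|\le2Y$ and $\sum\|v_I\|^2\le3V(\mathcal T)$.

The sampled sum vanishes by (1). The offsets contribute at most $(m/M)\mathrm{Mean}_\tau(r_\Sigma)$ to $B$, which is absorbed as before. The two choices of $\Gamma$ in Lemma 1 give (4).

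Let $q_j=\frac1m\sum_{t\in\mathcal T}|r(j,t)|^2$, and let $\Theta$ be the implied factor in the first bound of (4). Call $j$ *heavy* if $q_j\ge2\Theta Y^2$. Applying (4) to the set of heavy rows gives $\sum_{j\text{ heavy}}q_j\lesssim NY^2$. By Jensen's inequality, $\sum_S|\pi_S\langle z_S,a_j\rangle|^2\le q_j/K$. There are $N/K$ intervals $S$, so heavy rows contribute $\lesssim Y^2$ to $E(K)$.

For the other rows, split $r$ by magnitude. Values below $2T^{-1/2}$ contribute at most $4m/T\lesssim Y^2$. For each of the remaining $O(\Lambda)$ dyadic magnitudes $\rho$, put
$$n_{jS}=\tfrac1m\#\{t\in S\cap\mathcal T:\rho\le|r(j,t)|<2\rho\}.$$
These values contribute at most $2\rho n_{jS}/K$ to $|\pi_S\langle z_S,a_j\rangle|$. Since $j$ is not heavy, $n_{jS}\lesssim\min\{K,Y^2/\rho^2\}$. The second bound of (4), with $\tau=\rho$, gives $\sum_{j,S}n_{jS}\lesssim NY^2/\rho^2+h$. Therefore
$$\sum_{j,S}\frac{\rho^2n_{jS}^2}{K^2}\lesssim\frac{NY^2}{K}+\frac{hY^2}{K^2}.$$
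Divide by $N/K$ and combine the magnitudes by Cauchy–Schwarz. ∎

*Proof of Theorem 1(1).* We claim that
$$\lambda\lesssim Y^2\big(1+h\sqrt\lambda\,N^{-3/2}\big). \tag{5}$$
This is immediate if $Y^2>1/20$. Otherwise, every epoch $J\subset\mathcal T$ has $\|z_J\|^2\ge\frac14-Y^2\ge\frac15$, so $\Phi(1)\ge1/10$.

Let $S$ consist of $2K$ epochs, and let its halves have data $(\pi',z')$ and $(\pi'',z'')$. Its contribution to the average $\Phi(K)-\Phi(2K)$ is
$$\frac{\pi'\pi''}{2(\pi'+\pi'')}\|z'-z''\|^2,$$
interpreted as zero if $\pi'\pi''=0$. Both $z'$ and $z''$ are averages of iterates in $S$. So, for any $v$,
$$|\langle z'-z'',v\rangle|\le\sum_{t\in S}|c_t||\langle a_{i_t},v\rangle|\lesssim\sqrt{KD_S}\,\|Av\| .$$
Taking $v=z'$ and $v=z''$ bounds the contribution by a term $\lesssim\sqrt{KD_S}\,(\|\pi'Az'\|+\|\pi''Az''\|)$. The average of $D_S$ is at most $2K/N$, and hence
$$\Phi(K)-\Phi(2K)\lesssim K\sqrt{E(K)/N}.$$
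Also $\Phi(K)\le\sqrt{E(K)/\lambda}$, because each $z_S$ lies in the row space and has norm at most one.

Let $K_1$ be the largest power of two not exceeding $\sqrt{N/\lambda}$, which is at most $N$. Telescoping and Lemma 5 give
$$\frac1{10}\le\Phi(1)\lesssim\Big(\frac{K_1}{\sqrt N}+\frac1{\sqrt\lambda}\Big)\,Y\sqrt{1+\frac h{NK_1}},$$
which proves (5).

If $N\ge h_0$, then (3) gives $N\lesssim1/\lambda$. If $N<h_0$, then $Y^2\lesssim h_0/N^2$, and (3) and (5) give
$$N\lesssim m^{2/3}\lambda^{-1/3}\qquad\text{and}\qquad N\lesssim(h_0/\lambda)^{1/2}+(hh_0)^{2/7}\lambda^{-1/7}.$$
In both cases $T=NM\lesssim T_*$. Since $T_*\le CR^2$, this contradicts the choice of $T$ when the constant in the theorem is large enough. ∎

### 2.3. FacTBRK

*Proof of Corollary 1.* Apply Theorem 1(1) to both factors in each of $k$ periods of length $T_0$. The error $\mathcal F_t=\mathcal Z^{(t)}-\mathcal Z^\ddagger$ is nonincreasing in norm, and
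$$\|\mathcal F_{jT_0}\|_2\le2^{-j}\|\mathcal V\|_2\|\mathcal X^\ddagger\|_2 .$$
The error $\mathcal E_t=\mathcal X^{(t)}-\mathcal X^\ddagger$ stays in the row space of $\mathcal V$ and obeys
$$\mathcal E_t=(\mathcal I-\mathcal V_{\nu_t::}^\dagger\mathcal V_{\nu_t::})\mathcal E_{t-1}+\mathcal V_{\nu_t::}^\dagger(\mathcal F_t)_{\nu_t::}.$$
Hence $\|\mathcal E_{(j+1)T_0}\|_2\le\frac12\|\mathcal E_{jT_0}\|_2+T_0\theta\|\mathcal F_{jT_0}\|_2$. Iterating gives the claim. ∎

## 3. Lower Bounds

Put $\ell=\log R$. A *family* consists of at most $p/2$ real matrices of the same size, each with unit rows and $\|Ax\|^2\ge\lambda\|x\|^2$ for all $x$, together with a common initial error $x_0$.

Use these matrices as Fourier slices, repeating them so that the slices are conjugate symmetric. Give $\mathcal X^\ddagger$ the value $-x_0$ in every Fourier slice. This defines a real system with $R(\mathcal A)\le R$. Its spectral error is the largest error in the family. We may therefore choose a matrix after seeing the row sequence, provided there are at most $p/2$ possible choices.

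Give each row an independent Poisson clock of rate one, and perform a step when it rings. The resulting row sequence is independent and uniform. A family *survives to time $N$* if some member has $\|x(N)\|>\|x_0\|/2$.

### 3.1. Fundamental Lemmas

We compare $x(t)$ with a target $\tilde x(t)$, and write $d=x-\tilde x$. Suppose that the row $a$ rings and that the target stays fixed or jumps along $a$. Then $d^+=(I-aa^\top)d^--\langle a,\tilde x^+\rangle a$, so
$$\|d^+\|^2=\|d^-\|^2-\langle a,d^-\rangle^2+\langle a,\tilde x^+\rangle^2. \tag{6}$$

Our targets have the form $\tilde x=(w,\epsilon z,0)$, with a slow part $w$, a fast part $z$ and one spare coordinate. Every row not otherwise assigned is the spare basis vector. We always start from $x_0=\tilde x(0)$. The next lemma moves $z$ at little cost.

Fix a small constant $c_1$ and put $\beta=c_1/N$. A *schedule* consists of $n\le6N$ disjoint time intervals of length $\beta$, called *bursts*, and a walk $\kappa_0,\dots,\kappa_n$ on a set of at most $4N$ fast coordinates, with $\kappa_{i-1}\ne\kappa_i$. The coordinate $\kappa_i$ is *occupied* from the start of burst $i$ to the end of burst $i+1$. For $i=0$ and $i=n$, use the start and end of the time horizon. We require that each coordinate be occupied for a total time at most $2$.

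**Lemma 6.** Suppose that the schedule is independent of the clocks of the rows $j\le m/2$, and that the integer $L$ satisfies $C\ell\le L\le cm/N$. With probability at least $0.99$, we can assign unit vectors in the fast space to at most $10NL$ of these rows, and define a path of unit vectors $z(t)$, such that:

- $z=e_{\kappa_i}$ between bursts $i$ and $i+1$;
- $z$ changes only when an assigned row rings, and then along that row;
- the sum of $\langle a_j,z^+\rangle^2$ over all rings of assigned rows is at most $n/L$;
- every fast basis vector is one of the assigned rows.

The assignment is determined by the walk and an ordered list of the assigned rows.

*Proof.* Call a row *usable* for burst $i$ if it rings exactly once in that burst, and at no other time during a burst or while $\kappa_{i-1}$ or $\kappa_i$ is occupied. This has probability at least $\beta e^{-5}$, independently over rows. By Chernoff's bound, every burst has $L$ usable rows with probability at least $0.995$. No row is usable for two bursts.

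At the $L$ chosen rings in burst $i$, rotate $z$ by $\pi/(2L)$ from $e_{\kappa_{i-1}}$ toward $e_{\kappa_i}$. Assign to each of these rows the direction of the corresponding chord. Its residual just after the move is $\sin(\pi/(4L))\le1/L$. At all its other rings the residual is zero.

By Chernoff's bound again, with probability at least $0.995$, each coordinate $\kappa$ has at least $m/20$ rows $j\le m/2$ that never ring while it is occupied. Assign $e_\kappa$ to one of them not yet used. Its residual is zero at every ring. ∎

Below, $C_2$ is a sufficiently large constant, chosen after all the others.

### 3.2. A Fixed Slow Direction

In the first construction, one row constrains the slow direction. The fast part cancels that row's residual whenever it rings.

**Lemma 7.** Suppose that the integer $N$ satisfies $\lambda N\ge\ell^{C_2}$ and $\lambda N^2\le\ell^{-C_2}h_0$. Then some family survives to time $N$ with probability at least $3/4$.

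*Proof.* The slow space is one-dimensional, with $w=1$. Take $\epsilon^2=4\lambda\le1$, fast coordinates $0,\dots,3N+1$, and
$$a_m=(\epsilon,-e_0,0)/\sqrt{1+\epsilon^2}.$$

Let $v_1<v_2<\cdots$ consist of the integers $1,\dots,N$ and the rings of row $m$ in $[0,N]$. With probability at least $0.9$, there are at most $3N$ such times, and they are more than $2\beta$ apart from each other and from zero. Indeed, the expected number of violating pairs is $O(N\beta)=O(c_1)$.

Place a burst just before $v_k$ that moves $e_k$ to $e_0$. Place one just after $v_k$ that moves $e_0$ to $e_{k+1}$. This is a schedule. Apply Lemma 6 with $L=\lceil200\lambda N\rceil$.

Row $m$ rings only when $z=e_0$, and it is then orthogonal to the target. By (6), $\|d(N)\|^2\le6\epsilon^2N/L<1/4$. The target has constant norm $\|x_0\|\ge1$, so $\|x(N)\|>\|x_0\|/2$.

To check the conditioning, let $x$ have slow coordinate $x_{\rm s}$, and let $P$ be the squared norm of its other coordinates. Then
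$$\|Ax\|^2\ge P+\langle a_m,x\rangle^2,\qquad \epsilon^2x_{\rm s}^2\le4\langle a_m,x\rangle^2+2P .$$
Hence $\|Ax\|^2\ge\epsilon^2\|x\|^2/4=\lambda\|x\|^2$. At most $6N\,m^{10NL}\le p/2$ matrices can arise. ∎

### 3.3. A Rotating Slow Direction

In the second construction, many rows constrain each slow direction. Each must encode the times at which it rings. We let the slow direction rotate, so that each row has to encode only a short stretch of time.

**Lemma 8.** Suppose that $N$ is a power of two with $\lambda N\ge\ell^{C_2}$, $\lambda N^2\ge h_0$, and
$$N\le\ell^{-C_2}\min\{(hh_0)^{2/7}\lambda^{-1/7},\ m^{2/3}\lambda^{-1/3}\}.$$
Then some family survives to time $N$ with probability at least $3/4$.

*Proof.* **Parameters.** Let $K$ be a power of two between $C_0\sqrt{N/\lambda}$ and $2C_0\sqrt{N/\lambda}$, where $C_0$ is a large constant. Then $K\le N$. Put $G=N/K$ and $H=\min\{h,mK\}$. The upper bound on $N$ gives
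$$\lambda KN^3\le\ell^{-C_2}h_0H. \tag{7}$$
Set
$$L=\Big\lfloor\frac{ch_0}{\ell N}\Big\rfloor,\qquad s=\Big\lfloor\frac{cH}{\ell N}\Big\rfloor,\qquad \epsilon^2=\frac{70\lambda K}{s}.$$
Three consequences of (7) will be used.

- Since $H\le h_0K$ and $\lambda N\ge1$, we have $L\ge C\ell$.
- Since $\lambda N^2\ge h_0$, we have $s\ge C\ell K$, and so $\epsilon\le1$.
- We have $\epsilon^2N/L\le C\ell^{2-C_2}\le1/400$.

**The target.** For $k=1,\dots,N$, use a burst moving $e_{k-1}$ to $e_k$, followed by a *plateau* of length one. Apply Lemma 6 to this schedule.

The slow space has an orthonormal basis $f_0,\dots,f_G$. Let $w_0,\dots,w_N$ follow the quarter circles from $f_0$ to $f_1$, from $f_1$ to $f_2$, and so on, in steps of angle $\pi/(2K)$. Put
$$\Delta_k=w_k-w_{k-1},\qquad \bar w_k=(w_k+w_{k-1})/2 .$$
Then $\Delta_k\perp\bar w_k$ and $\|\Delta_k\|\le2/K$. Let $w(t)$ move linearly from $w_{k-1}$ to $w_k$ during the first half of plateau $k$, and stay fixed otherwise.

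Let $\mathcal K_g=\{k:\bar w_k(g)\ne0\}$, where $\bar w_k(g)$ is the coordinate along $f_g$. Then $|\mathcal K_g|\le2K$ and $\sum_k\bar w_k(g)^2\ge K/4$.

**The rows.** With probability at least $0.99$, at least $m/4$ rows $j>m/2$ never ring in a burst. Using only this information, choose among them disjoint groups of size $s$, indexed by $g=0,\dots,G$. This is possible because $(G+1)s\le2cm$.

For such a row, put $u_{jk}=-1$ if it rings in plateau $k$, and $u_{jk}=e-1$ otherwise. These variables are independent, with mean zero and variance $e-1$. For $j$ in group $g$, set
$$b_j=\epsilon f_g+\sum_{k\in\mathcal K_g}\bar w_k(g)\,u_{jk}\,e_k,\qquad a_j=b_j/\|b_j\| .$$
Then $K/4\le\|b_j\|^2\le7K$.

When this row rings in plateau $k$, we have $\langle b_j,\tilde x\rangle=\epsilon\,(w(t)-\bar w_k)(g)$. This vanishes unless $k\in\mathcal K_g$, and always has modulus at most $\epsilon/K$. The expected number of rings with $k\in\mathcal K_g$, over all groups, is at most $4sN$. The last term of (6) thus has expected total over these rows at most
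$$4sN\cdot\frac{4\epsilon^2}{K^3}\le\frac{C}{C_0^2}. \tag{8}$$

**Conditioning.** We use the matrix Chernoff bound [16]. A sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $b$ and with total mean at least $\mu I$, is at least $\mu I/2$ except with probability $ne^{-\mu/(8b)}$.

Apply this to the outer products of the vectors $(1,(u_{jk})_{k\in\mathcal K_g})$ in group $g$. Their sum is at least $(s/2)I$. Hence this group contributes at least $5\lambda\langle x,f_g\rangle^2$ to $\|Ax\|^2$. The basis rows control the fast and spare coordinates, so $\|Ax\|^2\ge\lambda\|x\|^2$.

Next, for $k\in\mathcal K_g$, let $X_{gk}$ be the set of rows in group $g$ that ring in plateau $k$, but not in its first half. Membership has probability $e^{-1/2}-e^{-1}>1/5$ and is independent of the $u_{jk'}$ with $k'\ne k$. Apply the same bound with coordinate $k$ omitted. Since $u_{jk}=-1$ on $X_{gk}$, we get, for all $x$,
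$$\sum_{j\in X_{gk}}\langle a_j,x\rangle^2\ge\frac{s}{70K}\big(\epsilon\langle x,f_g\rangle-\bar w_k(g)\langle x,e_k\rangle\big)^2 .$$
Sum over the two groups with $k\in\mathcal K_g$. Cauchy–Schwarz with weights $\Delta_k(g)$, together with $\Delta_k\perp\bar w_k$, gives
$$\sum_g\sum_{j\in X_{gk}}\langle a_j,x\rangle^2\ge\lambda\,\frac{\langle x,\Delta_k\rangle^2}{\|\Delta_k\|^2}. \tag{9}$$
Because $s\ge C\ell K$, all these bounds hold except with probability $R^{-2}$.

**Tracking.** Condition on the clocks of all rows outside the groups, on the choice of groups, and on all $u_{jk}$. This fixes the matrix and the target.

Call a row in a group *waiting* in plateau $k$ if $u_{jk}=-1$ and it has not yet rung there. At elapsed time $u$ in the plateau, a waiting row rings at conditional rate $1/(1-e^{-(1-u)})\ge1$.

Between rings, $\|d\|^2$ has derivative $-4\langle d,\Delta_k\rangle$ during the first half of plateau $k$, and is constant otherwise. Take expectations in (6), on the event that the assignments exist. Using Lemma 6 and (8), we obtain at the final time
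$$\mathbb E\|d\|^2\le\frac{\epsilon^2N}{L}+\frac C{C_0^2}+\mathbb E\sum_k\int\Big(4|\langle d,\Delta_k\rangle|-\sum_{j\text{ waiting}}\langle a_j,d\rangle^2\Big)dt,$$
where the $k$th integral is over the first half of plateau $k$.

Throughout that half, every row of $X_{gk}$ is waiting. When (9) holds, the integrand is therefore at most $4\|\Delta_k\|^2/\lambda$, and the integrals total at most $8N/(\lambda K^2)\le8/C_0^2$. Since $\|d\|\le3$ always, the exceptional event contributes at most $12N/R^2$. Here $N\le m\le R/4$, and the hypotheses force $R$ to be large.

For large $C_0$, the whole bound is at most $1/100$. By Markov's inequality, $\|d\|\ge1/2$ has probability at most $1/25$. The final target has norm $\|x_0\|\ge1$, and the final time exceeds $N$. So the matrix survives with probability at least $3/4$.

**Counting.** The matrix is determined by at most $10NL+(G+1)s$ row indices and $4sN$ bits. For small $c$, there are at most $e^{h/2}\le p/2$ possibilities. The family consists of those that satisfy $\|Ax\|^2\ge\lambda\|x\|^2$. ∎

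### 3.4. Proof of Theorem 1(2)

We first treat $T\le R/12$, using the same matrix in every Fourier slice. Let $a_1,a_2$ be unit vectors in a plane with $\langle a_1,a_2\rangle=1-\lambda$. Let any other rows equal a unit vector orthogonal to this plane. The smallest eigenvalue of $A^\top A$ is $\lambda$.

Start from a unit vector in the plane orthogonal to $a_1$. If rows $1$ and $2$ are used $k$ times in total, then $\|x_T\|\ge(1-\lambda)^k\ge1-\lambda k$. Since $\mathbb E[\lambda k]=2T/R$, the error exceeds $1/2$ with probability at least $2/3$.

Now write $T_*=m(N_1+N_2+N_3)$, with the terms in the order of Definition 2. There are three cases.

- If $N_3\ge\ell^{3C_2}\max\{N_1,N_2\}$, use Lemma 8 with $N$ the largest power of two not exceeding $\ell^{-C_2}N_3$.
- Otherwise, if $N_2\ge\ell^{3C_2}N_1$, use Lemma 7 with $N=\lfloor\ell^{-C_2}N_2\rfloor$.
- In the remaining case, $T_*\le C\ell^CR$, and the two-row example suffices.

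In the first two cases, $mN\ge T_*/(C\ell^C)$. At least $mN/2$ rings occur by time $N$, except with probability $1/20$. Errors are nonincreasing, so the spectral error has not halved after $T\le mN/2$ steps with probability at least $3/4-1/20>2/3$. ∎

## 4. Conclusion

Sharing one row sequence among all frequencies limits how long the slowest frequency can lag. For well-conditioned tensors, the worst-case delay grows first like $(\log p)^{4/7}$, then like $(m\log p)^{2/7}$, and stops growing at $m^{2/3}$ sweeps. Theorem 1 gives matching bounds for every $R\ge4m$, and Corollary 1 carries the upper bound over to factorized operators. We have not determined the exact logarithmic factors, the sharp count for $R\ll m$, or the effect of larger blocks.
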